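# A SHORT PROOF OF ALMOST SURE CONVERGENCE IN CONTINUOUS SEMIMARTINGALE MODELS OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1.** Let $(\Omega,F,(F_t)_{t\ge0},\mathbf P)$ satisfy the usual conditions, and let $X$ be a continuous $\mathbb R^d$-valued solution, defined for all $t\ge0$, of

$$X_t=X_0+\int_0^t\gamma_sR(X_s)\,da_s+\int_0^t\gamma_s\sigma(s,X_s)\,dm_s. \tag{1}$$

Here $a$ is a continuous adapted increasing process and $m$ is a continuous local martingale in $\mathbb R^k$, both starting at zero. The gain $\gamma$ is positive and predictable, $\sigma$ is a predictable $d\times k$ matrix function, and $R\colon\mathbb R^d\to\mathbb R^d$ is continuous. Throughout, "increasing" means nondecreasing.

Melnikov and Rodkina [1] proved that $X_t\to0$ a.s. if the drift points inward, the gain satisfies Robbins–Monro type conditions, and the squared noise is bounded by a function $L$ of $\|x\|^2$ growing like $u\ln u\ln\ln u\cdots$ (Theorem 1 below). They construct a Lyapunov function from $1/L$ and estimate its Hessian by means of an analytic lemma, stated without proof. They then apply a convergence theorem for semimartingales from [2].

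Our aim is a simpler proof of the full theorem. We multiply a quadratic function of $X$ by the exponential that cancels its drift. The product is a positive local martingale, so its paths are bounded whatever the size of the noise. The growth condition then becomes an ordinary differential inequality for the exponential factor along each path. No Lyapunov function adapted to $L$, no derivative of $L$ and no convergence theorem other than Doob's is needed. The assumption $\mathbf E\|X_0\|^2<\infty$ of [1] also becomes unnecessary.

The ingredients are classical. Discounting to obtain a supermartingale goes back at least to Robbins and Siegmund [3]; see also [4; Lemma 2.2]. The closest argument is that of Lazrieva, Sharia and Toronjadze [5; Sections 1.1–1.2]. They use the multiplicative decomposition, without moment assumptions, for scalar procedures whose noise grows at most linearly. In that case the exponent is finite directly by hypothesis. We separate variables as Bihari [6] does, and we identify the limit by the usual compactness argument, as in [1]. The step we have not seen elsewhere is to apply Bihari's argument pathwise to the exponential factor itself. It takes the place both of the Lyapunov function of [1] and of stochastic Bihari inequalities such as those in [7], which control superlinear growth but do not by themselves assert convergence.

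Section 2 contains the whole proof of Theorem 1. Section 3 derives the one-dimensional theorem of [1] from the same lemma, and Section 4 discusses the hypotheses.

**2.** We first fix the notation. Let $\ln_0y=y$, $\ln_{i+1}y=\ln\ln_iy$, $e_0=0$ and $e_{i+1}=\exp e_i$. The class $\Delta$ of [1] consists of the functions

$$L(u)=\kappa\prod_{i=0}^n\ln_i(u+b),\qquad \kappa>0,\quad n\ge0,\quad b>e_n.$$

Thus $L(u)=(u+b)\,\ell(u+b)$, where $\ell(y)=\kappa\prod_{i=1}^n\ln_iy$. Since $1/(y\ell(y))$ has the primitive $\kappa^{-1}\ln_{n+1}y$, we see that

$$\ell\ \text{ is continuous, positive and increasing on }[b,\infty),\qquad \int_b^\infty\frac{dy}{y\,\ell(y)}=\infty. \tag{2}$$

Let $V$ be a predictable increasing process with $da=\alpha\,dV$ and $d\langle m^i,m^j\rangle=\beta^{ij}\,dV$. The matrix $\beta$ is symmetric and nonnegative definite.

**Theorem 1.** *Let $X$ be a continuous solution of* (1), *with $R$ continuous. Assume that*

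(i) *$\int_T^\infty\gamma_s\,da_s=\infty$ a.s. for every $T\ge0$;*

(ii) *for some symmetric positive definite matrix $C$ we have $(Cx,R(x))<0$ whenever $x\ne0$;*

(iii) *for some $L\in\Delta$ and some positive predictable process $c$, a.s. for all $t$ and $x$,*

$$\operatorname{tr}\sigma(t,x)\beta_t\sigma^*(t,x)\le c_tL\big((Cx,x)\big),\qquad \int_0^\infty c_t\gamma_t^2\,dV_t<\infty.$$

*Then $X_t\to0$ a.s. as $t\to\infty$.*

The statement in [1] leaves three points implicit: $R$ is continuous, $C$ is symmetric, and the integral $\int_0^\infty\gamma\,da$ diverges at infinity rather than on a bounded interval. The proof in [1] uses all three.

Besides Itô's formula we need one fact. *A positive continuous local martingale starting at $1$ has a finite limit a.s.* Indeed, it is a supermartingale by Fatou's lemma, so Doob's convergence theorem applies.

**Lemma.** *Let $b>0$ and $\ell$ satisfy* (2). *Let $Y\ge b$ be a continuous semimartingale with*

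$$dY=Y\,(dH-dB)+dM, \tag{3}$$

*where $M$ is a continuous local martingale and $H,B$ are continuous adapted increasing processes starting at zero. Suppose that $dH\le\ell(Y)\,dK$ for an increasing process $K$ with $K_0=0$ and $K_\infty<\infty$ a.s. Then a.s. $B_\infty<\infty$ and $Y$ has a finite limit.*

*Proof.* Put $Z=Ye^{B-H}$. The product rule and (3) give $dZ=e^{B-H}dM$. Hence $Z/Z_0$ is a positive local martingale starting at $1$, and $Z$ has a finite limit a.s.

Now fix a path. The number $\xi=\sup_tZ_t$ is finite, and the continuous increasing function $G=\xi e^H$ satisfies $G\ge Ye^B\ge Y$. Therefore

$$dG=G\,dH\le G\,\ell(G)\,dK,\qquad\text{and so}\qquad \int_\xi^{G_t}\frac{dy}{y\,\ell(y)}\le K_\infty\quad\text{for all }t.$$

By (2), $G$ is bounded, that is, $H_\infty<\infty$. Consequently $Ye^B=Ze^H$ has a finite limit. Since $Y\ge b$, this forces $B_\infty<\infty$, and then $Y$ converges too. ∎

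*Proof of Theorem 1.* Take $b$ and $\ell$ from $L$, and put $Y=b+(CX,X)$. Itô's formula gives (3) with $dM=2\gamma\,(CX,\sigma\,dm)$ and

$$dH=\frac{\gamma^2\operatorname{tr}(C\sigma\beta\sigma^*)}{Y}\,dV,\qquad dB=g(X)\,\gamma\,da,\qquad g(x)=\frac{-2\,(Cx,R(x))}{b+(Cx,x)},$$

where $\sigma=\sigma(t,X_t)$. The processes $H$ and $B$ are continuous because $a$ and the brackets of $m$ are, and $B$ is increasing by (ii). For a nonnegative definite matrix $S$ we have $0\le\operatorname{tr}(CS)\le\|C\|\operatorname{tr}S$. Since $L((CX,X))=Y\ell(Y)$, condition (iii) yields

$$0\le dH\le\ell(Y)\,dK,\qquad K_t=\|C\|\int_0^tc_s\gamma_s^2\,dV_s,\qquad K_\infty<\infty.$$

By the Lemma, a.s. $B_\infty<\infty$ and $(CX_t,X_t)$ has a finite limit.

If this limit is positive, then from some time on $X_t$ stays in a compact set not containing $0$. On that set the continuous positive function $g$ has a positive minimum, so (i) gives $B_\infty=\infty$, a contradiction. Hence the limit is $0$, and $X_t\to0$. ∎

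**3.** For $d=k=1$, Melnikov and Rodkina also showed that a condition near the root can replace (iii) [1; Theorem 2]. Their condition is printed with $\beta_t^2$; we state it with $\beta_t$, as it is used in their proof.

**Theorem 2.** *Let $d=k=1$ and let $X$ be a continuous solution of* (1), *with $R$ continuous. Assume* (i), *and* (ii) *with $C=1$. Suppose that for some $\delta>0$ and some predictable process $\rho$, a.s. $\int_0^\infty\rho_t\,dV_t<\infty$ and*

$$2\gamma_t\alpha_t\,xR(x)+\gamma_t^2\beta_t\,\sigma^2(t,x)\le\rho_t\qquad\text{for all }t\text{ and }|x|\le\delta.$$

*Then $X_t\to0$ a.s.*

*Proof.* Taking $x=0$ shows that $\rho\ge0$. Fix $0<r\le\delta$. Let $U(x)=x^2$ for $|x|\le r$ and $U(x)=2r|x|-r^2$ otherwise. Itô's formula holds for $C^1$ functions with Lipschitz derivative, by the Itô–Tanaka and occupation times formulas [8; Chapter VI, §1]. For $Y=1+U(X)$ it gives $dY=h\,dV+dM$, where $M$ is a continuous local martingale and

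$$h=\big(2\gamma\alpha XR(X)+\gamma^2\beta\sigma^2\big)I_{\{|X|\le r\}}-2r\gamma\alpha\,|R(X)|\,I_{\{|X|>r\}}\le\rho .$$

Apply the Lemma with $b=1$, $\ell\equiv1$ and

$$dH=Y^{-1}h^+dV,\qquad dB=Y^{-1}h^-dV,\qquad dK=\rho\,dV.$$

It follows that a.s. $B_\infty<\infty$ and $|X_t|$ has a finite limit. If this limit exceeded $r$, then eventually $dB=2rY^{-1}|R(X)|\,\gamma\,da$ with $Y^{-1}|R(X)|$ bounded away from zero, and (i) would give $B_\infty=\infty$. Thus $\lim|X_t|\le r$ a.s. Now let $r\to0$ along a sequence. ∎

**4. Example 1.** The continuity of $R$ cannot simply be omitted. Take $d=k=1$, $\sigma=0$, $\gamma=1$ and $a_t=V_t=t$. Let $R(x)=-x$ for $x\le1$ and $R(x)=1-x$ for $x>1$. Conditions (i)–(iii) hold with $c_t=e^{-t}$, but the solution $X_t=1+e^{-t}$ tends to $1$.

**Example 2.** Theorem 1 fails for $d=2$ if $L$ is replaced by any continuous positive function with $\int_1^\infty du/L(u)<\infty$. Take $C=I$, $R(x)=-x$, $\gamma=1$ and $a_t=V_t=t$, and let $m$ be a scalar Wiener process $w$. With $J$ the rotation through a right angle, put

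$$c_t=\frac{3e^t}{L(e^t)},\qquad \sigma(t,x)=\big(c_tL(\|x\|^2)\big)^{1/2}\frac{Jx}{\|x\|},\qquad\sigma(t,0)=0.$$

Then $\int_0^\infty c_t\,dt=3\int_1^\infty du/L(u)<\infty$, so (i)–(iii) hold for this $L$. The process

$$X_t=e^{t/2}\big(\cos(\sqrt3\,w_t),\ \sin(\sqrt3\,w_t)\big)$$

satisfies $dX=-X\,dt+\sqrt3\,JX\,dw$, and $\sqrt3\,JX_t=\sigma(t,X_t)$. It therefore solves (1), although $\|X_t\|\to\infty$.

**Remark.** The iterated logarithms entered only through (2). Theorem 1 therefore holds, with the same proof, for every $L(u)=(u+b)\,\ell(u+b)$ with $b>0$ and $\ell$ satisfying (2).
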